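# Child Spaces: A Short Proof of Identifiability for Causal Structure with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xia et al. (2026) says that, in the one-factor scenario, the observed distribution of a linear non-Gaussian acyclic model determines its whole graph, even when latent variables have no pure children. We give a short proof. The distribution determines, for each variable, the span of its mixing column and those of its children, and a dimension count recovers the edges from these spans. The only outside ingredient is a classical fact about characteristic functions. The original requirement of three neighbors per latent variable is not needed. Two hypotheses must be made precise: a cluster has a single outside parent, and rank faithfulness applies to the mixing matrix, as it does for almost all weights. Counterexamples show that the theorem fails if either point is dropped.

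## 1 Introduction

Many causal questions concern quantities that are measured only indirectly. If all variables are observed, linearity and non-Gaussian noise determine the causal graph (Shimizu et al., 2006). With latent variables, different graphs can produce the same distribution (Hoyer et al., 2008), so some structural hypothesis is needed.

A common hypothesis is that each latent variable has several pure children (Silva et al., 2006; Xie et al., 2022). Another is that all latent variables are roots (Yang et al., 2022). Xia et al. (2026, Theorem 2) allow both a latent hierarchy and arbitrary edges inside each cluster of children. Their proof introduces conditional independent component analysis (CICA), compares the supports of its solutions case by case, constructs surrogates for latent variables, and climbs the hierarchy by induction. The general equivalence theory of Dai et al. (2026) offers another possible route, through path ranks, edge ranks and matroids.

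How much of this does the theorem need? The difficulty is that a column of the mixing matrix cannot always be assigned to a unique variable. We avoid it by assigning each variable a subspace, which is unambiguous. All levels of the hierarchy can then be treated at once.

**Contributions:** (1) We prove the identifiability theorem from four elementary lemmas, without the three-neighbor requirement. (2) The same lemmas identify the number of latent variables and all edges between observed variables, for any number of factors. (3) We give two counterexamples that show how the original hypotheses must be read.

## 2 Background

### 2.1 Problem Setup

A *model* has a DAG $G$ on $\mathbf V=\mathbf L\cup\mathbf X$, with no edge from the observed set $\mathbf X$ to the latent set $\mathbf L$, and equations
$$\mathbf V=B\mathbf V+\mathbf E .$$
Here $B_{cv}\ne0$ exactly when $v\to c$. The noises $E_v$ are independent, non-constant and non-Gaussian. Thus
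$$\mathbf X=A\mathbf E,\qquad K:=I-B,\qquad A:=(K^{-1})_{\mathbf X,:}.$$
The entry $(K^{-1})_{wv}$ is the sum of the weight products of the directed paths from $v$ to $w$.

**Notations.** We fix a topological order of $G$, to which "earlier" and "later" refer. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children, and $N_v:=\{v\}\cup\mathrm{Ch}(v)$. Column $v$ of $A$ is $a_v$. The vector $e_v\in\mathbb R^{\mathbf X}$ is the unit vector at $v$ if $v$ is observed, and zero if $v$ is latent. Column $v$ of $AK$ is $e_v$, that is,
$$a_v-\sum_{c\in\mathrm{Ch}(v)}B_{cv}\,a_c=e_v. \tag{1}$$
Primes mark the objects of a second model on the same observed variables.

### 2.2 Preliminaries

**Definition 1 (One-factor graph).** A *cluster* of a latent variable $u$ is a set $C\subseteq\mathrm{Ch}(u)$ with $|C|\ge2$ and $\mathrm{Pa}(C)\setminus C=\{u\}$. A graph is *one-factor* if every latent variable has a cluster.

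Members of a cluster may be latent or observed. Edges inside it and edges leaving it are unrestricted, and $u$ may have further children.

Xia et al. state their theorem in the "one-factor scenario", which they specify through their recursion (their Lemma 11 and Algorithms 2–6). That recursion creates each latent variable as the common parent of a set of at least two variables, looks for further edges only inside the set, and then retires the set. Definition 1 therefore includes the graphs it is designed to recover. They also impose a *degree condition*, their Condition 1, of at least two children and three neighbors per latent variable. We need only the two children.

**Assumption 1 (Rank faithfulness).** Every submatrix of $A$ has the largest rank it attains over all choices of weights on $G$.

We call such a model *faithful*. This is the bottleneck faithfulness of Adams et al. (2021). Minors of $A$ are polynomials in the weights, so for every graph it holds outside a Lebesgue null set. Xia et al. state rank faithfulness for covariance matrices, which is not sufficient (§3.4).

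We use one outside result, which also underlies the Darmois–Skitovich theorem. Write $\Delta_hf(s):=f(s+h)-f(s)$.

**Fact (Fréchet, Marcinkiewicz; see Kagan et al., 1973).** Let $\psi$ be the continuous logarithm, near $0$, of the characteristic function of a real random variable. Suppose that for some $k\geq1$ we have $\Delta_\delta^k\psi(r)=0$ for all sufficiently small $r$ and $\delta$. Then $\psi$ is a polynomial near $0$, and the variable is Gaussian or constant.

## 3 Method

We motivate child spaces (§3.1), show that they are identifiable (§3.2), and recover the graph from them (§3.3). We then compare the result with the original statement (§3.4). The proofs are in Appendix A.

### 3.1 Motivation: from columns to subspaces

Consider
$$X_1=L+E_1,\qquad X_2=bL+pX_1+E_2,\qquad X_3=cL+qX_1+E_3 .$$
The columns of $L$ and $X_1$ are $(1,p+b,q+c)^\top$ and $(1,p,q)^\top$. Taking $X_1-L$ as the latent variable exchanges these columns and changes the weights. For generic weights, it changes neither the graph nor the following subspaces.

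**Definition 2 (Child space).** The *child space* of $v$ is $F_v:=\operatorname{span}\{a_w:w\in N_v\}$.

By (1), $F_v$ is also spanned by $e_v$ and the columns of the children of $v$.

### 3.2 Identifiability of Child Spaces

Faithfulness enters only through the first lemma. It says that a linear relation among some columns can use equation (1) for $v$ only if those columns span all of $F_v$.

**Lemma 1 (No cancellation).** *In a faithful model, let $z\in\mathbb R^{\mathbf V}$ vanish outside $J\subseteq\mathbf V$, and suppose that $Az$ is zero or a coordinate unit vector. If $(K^{-1}z)_v\neq0$, then $F_v\subseteq\operatorname{span}\{a_w:w\in J\}$.*

For the rest of this subsection, consider two faithful models with the same distribution of $\mathbf X$, in which every latent variable has at least two children.

**Lemma 2.** *The matrices $A$ and $A'$ agree up to permutation and non-zero scaling of columns.*

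**Lemma 3.** *The latent variables of $G'$ can be renamed so that $F'_v=F_v$ for every $v\in\mathbf V$.*

The following consequence needs no clusters. It is not used for the main theorem.

**Theorem 1.** *The two graphs have the same number of latent variables and the same edges between observed variables. If neither has an edge between latent variables, they are equal up to the names of the latent variables.*

### 3.3 Identifiability of Latent Causal Structure

To recover the edges, we need to know which columns lie in a child space. Put
$$\Phi_v:=\{w:a_w\in F_v\}\supseteq N_v .$$
Say that $v$ *covers* $u$ if $u$ is latent, $u\ne v$ and $F_u\subseteq F_v$. For instance, $X_1$ covers $L$ in §3.1.

**Lemma 4.** *In a faithful model with a one-factor graph, each $v$ satisfies one of the following:*

*(i) $v$ covers nothing, and $\Phi_v=N_v$;*

*(ii) $v$ covers exactly one variable $u$, $\Phi_v=N_v\cup\{u\}$, and $\mathrm{Pa}(v)=\{u\}$.*

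It follows that the only possible ambiguity is an exchange of two columns, as in §3.1, and that this exchange preserves the graph.

**Theorem 2 (Main theorem).** *If two faithful models with one-factor graphs induce the same distribution of $\mathbf X$, then their graphs are equal up to the names of the latent variables.*

The weights are also identified under the analogue of Condition 2 of Xia et al.

**Corollary 1.** *Suppose in addition that no child of a latent variable $u$ is a parent of all other children of $u$. Then $B$ is determined up to the scales of the latent variables.*

### 3.4 Connection with the Original Statement

The degree condition cannot replace Definition 1, even for generic weights and even if every variable has at most one latent parent.

**Example 1.** Let $L_1=E_a$, $L_2=L_1+E_b$, $X_1=L_2+E_c$, and
$$X_j=b_jL_{i(j)}+p_jX_1+E_j\qquad(2\le j\le5),$$
where $i(2)=i(3)=1$ and $i(4)=i(5)=2$. Put $L_i':=X_1-L_i$. Then $L_2'=E_c$, $L_1'=L_2'+E_b$, $X_1=L_1'+E_a$, and
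$$X_j=-b_jL'_{i(j)}+(p_j+b_j)X_1+E_j .$$
In both graphs, each latent variable has three children and each variable has at most one latent parent. The unit weights only fix the latent scales, and $(b_j,p_j)\mapsto(-b_j,p_j+b_j)$ is a linear bijection. So for almost all parameters both models are faithful, for mixing ranks and covariance ranks alike. Yet $X_1$ shares its latent parent with $X_4,X_5$ in the first graph, and with $X_2,X_3$ in the second.

Edges from observed variables into other clusters thus cannot be arbitrary. Appendix B shows that many such edges are harmless.

Next, Assumption 2 of Xia et al. asks that every rank constraint on the covariance matrix be entailed by the graph. This is too weak, even when the matrix includes the latent variables.

**Example 2.** Let $L=E_0$, $X_1=L+E_1$, $X_2=bL+pX_1+E_2$ and $X_3=cL+qX_2+E_3$. With $L':=E_1$,
$$X_1=L'+E_0,\quad X_2=-bL'+(p+b)X_1+E_2,\quad X_3=-cL'+cX_1+qX_2+E_3 .$$
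Both graphs are one-factor and satisfy the degree condition. Only the second has the edge $X_1\to X_3$. Take $b=c=p=q=1$ and give $E_0,\dots,E_3$ the variances $1,1,3,1$. The covariance matrix of $(L',X_1,X_2,X_3)$ is
$$\Sigma=\begin{pmatrix}1&1&1&1\\1&2&3&4\\1&3&8&10\\1&4&10&14\end{pmatrix},\qquad
3\Sigma^{-1}=\begin{pmatrix}10&-8&-2&3\\-8&10&1&-3\\-2&1&4&-3\\3&-3&-3&3\end{pmatrix}.$$
Neither matrix has a zero entry, and any two rows of $\Sigma$ have four distinct entrywise ratios. Hence no minor of $\Sigma$ vanishes. The second model is therefore covariance-rank faithful on a neighborhood of these parameters, and the first is so at almost every point of that neighborhood.

The sparsity argument of Xia et al. (their Lemma 8) needs certain polynomials in the weights to be non-zero. Example 2 shows that covariance ranks do not guarantee this. Theorem 2 proves their conclusion for generic weights, with Assumption 1 specifying the exceptional set.

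## 4 Conclusion

A rank-one perturbation and a determinant identify the child spaces, and a dimension count turns them into the graph. The argument concerns identifiability only. It does not replace CICA as an estimation method, and it makes no claim about latent edges in multi-factor hierarchies.

## A Proofs

Sections A.1–A.5 are the complete proof of the main theorem.

### A.1 Proof of Lemma 1

Let $U:=\operatorname{span}\{a_w:w\in J\}$ and $t:=K^{-1}z$, so that $t_{\mathbf X}=Az\in U$. If $v$ is observed, then $t_v\ne0$ forces $e_v=Az$. Thus $e_v\in U$ in every case, and it remains to show that $a_c\in U$ for each child $c$ of $v$.

Suppose not, and choose $\omega\perp U$ with $\omega^\top a_c\ne0$. Since $Az\in U$ is zero or a coordinate vector, $\omega$ is supported on $Y:=\{x\in\mathbf X:(Az)_x=0\}$. Regard $\omega$ as a vector on $Y$ and $z$ as a vector on $J$. Then $M:=A_{Y,J}$ satisfies $\omega^\top M=0$ and $Mz=0$.

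Add a small $\varepsilon\neq0$ to the weight of $v\to c$. A directed path uses this edge at most once, so $M$ becomes
$$\widetilde M=M+\varepsilon\,pq^\top,\qquad p:=(a_c)_Y,\quad q^\top:=(K^{-1})_{v,J}.$$
If $\widetilde My=0$, multiplying by $\omega^\top$ gives $q^\top y=0$, and hence $My=0$. But $Mz=0$ and $q^\top z=t_v\ne0$. So $\ker\widetilde M\subsetneq\ker M$. The rank has increased, contradicting faithfulness. ∎

### A.2 Proof of Lemma 2

*Any two columns of $A$ are linearly independent.* Otherwise, choose a dependent pair whose earlier member $v$ is as late as possible. Let $z\ne0$ be supported on this pair, with $Az=0$. The non-zero vector $K^{-1}z$ vanishes on $\mathbf X$ and before $v$, so it is non-zero at some latent $u$ no earlier than $v$. Lemma 1 gives $\dim F_u\le1$. Two children of $u$ then form a later dependent pair, a contradiction. The same applies to $A'$.

*Each column of $A$ is parallel to a column of $A'$.* Let $\psi_w$ be the log characteristic function of $E_w$. For $s$ near $0$,
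$$\sum_w\psi_w(a_w^\top s)=\sum_w\psi'_w(a_w'^\top s).$$
Suppose that $a_v$ is parallel to no column of $A'$. For each of the $k$ other columns $b$ of $A$ and $A'$, choose $h_b$ with $b^\top h_b=0$ and $a_v^\top h_b=1$. Applying $\prod_b\Delta_{\delta h_b}$ removes all terms but one and leaves $\Delta_\delta^k\psi_v=0$ near $0$. By the Fact, $E_v$ is Gaussian or constant, a contradiction.

Exchanging the two models completes the proof. ∎

### A.3 Proof of Lemma 3

Write $A'=A\Pi$, with $\Pi$ a scaled permutation matrix, and set $T:=K^{-1}\Pi K'$. With latent indices listed first, the observed rows of $T$ form the matrix $A'K'=[\,0\;\;I\,]$. Since $T$ is invertible, so is its latent block. A non-zero term in the determinant of that block lets us rename the latent variables of $G'$ so that $T_{vv}\ne0$ for all $v$.

Let $z$ be column $v$ of $\Pi K'$. Then $Az=e_v$ and $(K^{-1}z)_v=T_{vv}\ne0$. The columns of $A$ on the support of $z$ span $F'_v$. So Lemma 1 gives $F_v\subseteq F'_v$ for every $v$.

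In particular $\sum_v\dim F_v\le\sum_v\dim F'_v$. These sums do not depend on names, and exchanging the models gives the reverse inequality. Hence every inclusion is an equality. ∎

### A.4 Proof of Lemma 4

Let $S$ be the set of variables covered by $v$, so $S\subseteq\Phi_v$. Let $\ell=1$ if $v$ is latent and $\ell=0$ otherwise.

The vectors $z$ supported on $\Phi_v$ with $Az=0$ form a space of dimension $|\Phi_v|-\dim F_v$. For each of them, $K^{-1}z$ vanishes on $\mathbf X$, and by Lemma 1 it is supported on $S\cup\{v\}$. The dimension is therefore at most $|S|+\ell$. By (1), $\dim F_v\le|N_v|-\ell$. Together these give
$$|\Phi_v\setminus N_v|\le|S|. \tag{2}$$
If $S=\emptyset$, this is case (i). Suppose that $S\neq\emptyset$.

For each $u\in S$, choose a cluster and call its two earliest members the *pair* of $u$. The first has $u$ as its only parent. The parents of the second are $u$ and possibly the first. These pairs have three properties:

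- They lie in $\Phi_v$, because $F_u\subseteq F_v$.
- They are disjoint, because $u$ is the earliest parent of both members.
- A pair meets $N_v$ only if it contains $v$, because its only outside parent is $u\ne v$.

Since $2|S|>|S|$, inequality (2) forces some pair to contain $v$. The other pairs supply $2|S|-2$ elements of $\Phi_v\setminus N_v$. The earliest member of $S$ supplies one more, since it precedes $v$ and lies in none of the pairs. Hence $2|S|-1\le|S|$.

Thus $S=\{u\}$ and $\Phi_v\setminus N_v=\{u\}$. The pair of $u$ now lies in $N_v$ and contains $v$. So $v$ is its first member, and $\mathrm{Pa}(v)=\{u\}$. ∎

### A.5 Proof of Theorem 2

By Lemma 3, we may assume that the models have the same child spaces, and hence the same covering relation. For a vector $a$, put $D(a):=\{v:a\in F_v\}$. By Lemma 4,
$$D(a_w)=\{w\}\;\sqcup\;\mathrm{Pa}(w)\;\sqcup\;\{v:v\text{ covers }w\}. \tag{3}$$
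The union is disjoint because a variable that covers $w$ is a child of $w$. The same formula holds in $G'$. So it suffices to prove that $D(a'_w)=D(a_w)$ for all $w$.

By Lemma 2, $a'_w$ is parallel to $a_{\tau(w)}$ for a permutation $\tau$. In particular $\tau(w)\in\Phi_w$. Fixed points of $\tau$ need no argument. In a non-trivial cycle of $\tau$, let $v$ be the latest member and put $u:=\tau(v)$. The cycle contains no child of $v$, so Lemma 4 shows that $v$ covers $u$. Then
$$\tau(u)\in\Phi_u\subseteq\Phi_v=N_v\cup\{u\},$$
which forces $\tau(u)=v$. The cycle is $(u\;v)$.

By Lemma 4, $u$ is the only parent of $v$ in both graphs. Nothing covers $v$: such a variable would be a child of $v$, hence different from $u$, and would cover both $v$ and $u$. So (3) gives
$$D(a_v)=\{u,v\}=D(a'_v).$$
Since $a'_u$ is parallel to $a_v$ and $a_u$ is parallel to $a'_v$, we also have $D(a'_u)=D(a_u)$. ∎

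### A.6 Proof of Theorem 1

Lemma 2 gives the number of latent variables. Rename them as in Lemma 3, and order the coordinates of $\mathbb R^{\mathbf X}$ as in $G$. For observed $x$, the first non-zero entry of $a_x$ is at $x$. The same holds for $a'_x$, which lies in $F_x$ and has entry $1$ at $x$.

Hence, in either model, a set $J\subseteq\mathbf X$ is the set of first non-zero positions of vectors in the span of its columns. For observed $v$, the equality $F_v=F_v'$ thus gives $N_v=N'_v$. For latent $v$ with only observed children in both graphs, it gives $\mathrm{Ch}(v)=\mathrm{Ch}'(v)$. ∎

### A.7 Proof of Corollary 1

If $v$ covered $u$, Lemma 4 would give $v\in\mathrm{Ch}(u)\subseteq N_v$, which is excluded. So $\tau$ is the identity by A.5, and $\Pi$ is diagonal.

As in A.3, $T_{uv}\ne0$ implies $F_u\subseteq F'_v=F_v$. Therefore $T$ is diagonal too, with observed entries $1$. Comparing diagonals in $KT=\Pi K'$ gives $\Pi=T$, so $B'=T^{-1}BT$. ∎

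## B Discussion on Edges between Clusters

This extension is not needed for Theorem 2. For latent $u$, let $R(u)$ be the set of observed variables reached from $u$ by a directed path whose other vertices are all latent.

**Proposition 1.** *Theorem 2 also holds for the class of graphs in which:*

*(a) every latent $u$ has a set $C$ of at least two children such that $u$ is the only latent member of $\mathrm{Pa}(C)\setminus C$;*

*(b) whenever $x\in R(u)\subseteq N_x$, the only latent parent of $x$ is $u$.*

Condition (a) leaves the edges between observed variables free. Example 1 violates (b), with $x=X_1$ and $u=L_1$.

*Proof.* We first show that $\Phi_v\setminus N_v$ is the set covered by $v$, and that:

(∗) if $v$ covers $u$, and $v$ is latent or lies in $R(u)$, then $u$ is the only latent parent of $v$.

For latent $v$, the proof in A.4 applies with "latent parent" in place of "parent".

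Let $v$ be observed. The observed columns are independent, so $\Phi_v\cap\mathbf X=N_v$. For latent $u\in\Phi_v$, take $z$ supported on $N_v\cup\{u\}$ with $Az=0$ and $z_u=1$. Then $(K^{-1}z)_u=1$, because $u$ has no observed ancestor, so $v$ covers $u$ by Lemma 1. Repeating this along latent paths gives $R(u)\subseteq N_v$, and (b) yields (∗).

Parents of latent variables are latent, so by (∗) no variable covers one of its children. Hence (3) still holds, and it again suffices to treat the non-trivial cycles of $\tau$.

Let $v$ be the latest member of such a cycle. Following the cycle from $v$, and using $\tau(w)\in\Phi_w$, shows that $v$ covers all its other members. Put $u:=\tau^{-1}(v)$, so $a_v\in F_u$. By (∗), $u$ cannot cover the later variable $v$. Thus $u\to v$, and $u$ is the only latent parent of $v$. Moreover, $D(a_v)$ contains no latent variable outside $\{u,v\}$, since it would cover both $v$ and $u$, contrary to (∗).

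Let $p:=\tau^{-1}(u)$, and suppose that $p\ne v$. Then $p$ is latent and $a_u\in F_p$. Since $p\notin D(a_v)$, it does not cover $u$, so $p\to u\to v$. Now (∗) makes $p$ the only latent parent of $v$, a contradiction. Hence the cycle is $(u\;v)$. As $u$ does not cover $v$, the later member in $G'$ is also $v$.

Finally, $D(a'_u)=D(a_v)$ has no latent member outside $\{u,v\}$, and $v$ covers $u$. By (3), $u$ is a root of $G'$, and by symmetry it is a root of $G$. Therefore $D(a_v)=D(a'_u)=D(a_u)=D(a'_v)$. ∎

## C Related Work

- **CICA.** Theorem 2 is due to Xia et al. (2026), subject to the points in §3.4. Our proof uses none of their lemmas.
- **Overcomplete ICA.** Lemma 2 is known, and is proved here for completeness. The differencing argument is classical (Kagan et al., 1973; see also Eriksson & Koivunen, 2004). The role of two children and the exchange of columns appear in Hoyer et al. (2008) and Salehkaleybar et al. (2020). Both of our counterexamples are built from such exchanges.
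- **Sparsity.** Adams et al. (2021) recover weights as sparsest solutions of (1). Yang et al. (2022) identify the graph when all latent variables are roots, so the last sentence of Theorem 1 is theirs. Cai & Hara (2026) give an estimator for that case.
- **Clusters.** The pairs in A.4 resemble the generalized pure pairs of Li et al. (2024). Here they are used only for counting.
- **Equivalence classes and matroids.** The closest general result is that of Dai et al. (2026), who characterize distributional equivalence with arbitrary latent structure and cycles. Lemma 3 is a linear-algebraic counterpart of the necessity direction of their characterization. It also parallels the uniqueness of the maximal presentation of a transversal matroid, due to Mason and to Bondy (see Bondy, 1972). A proof of Theorem 2 through that theory would still have to determine the one-factor members of each equivalence class. Here A.1 and A.3 replace the general theory, and A.4 and A.5 carry out that last step.
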